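# Federated Reinforcement Learning with Optimal Dependence on Environment Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated reinforcement learning with $n$ agents whose environments differ in their state transitions. Let $H=1/(1-\gamma)$ be the effective horizon, and let $\kappa$ bound the $\ell_1$ distance from each transition kernel to their average. Jin et al. (2022) proved that `QAvg` approaches the optimal Q function of the averaged environment at rate $O(H^3/r)$ in $r$ communication rounds. Their bound on the loss of the limiting policy is linear in the heterogeneity.

We improve both guarantees. With $E$ local updates, our algorithm `QClip` reaches accuracy $\varepsilon$ in $O((1+H/E+\kappa H)\log(H/\varepsilon))$ rounds. A lower bound for deterministic protocols with unrestricted messages matches its rate within a factor of six. A sample-based version attains the minimax sample complexity, apart from a burn-in term, in $\tilde O(1+\kappa H)$ rounds. Earlier sample-optimal methods use $\tilde O(H)$ rounds even in identical environments. Finally, the limiting policy loses at most $\gamma^2\kappa^2H^3$, and improving this bound by more than a constant factor is NP-hard when $\kappa H\le1$.

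## 1 Introduction

Reinforcement learning (RL) is increasingly deployed on fleets of devices. Delivery robots in different cities, for instance, pursue the same goal on slightly different road surfaces. Each robot could benefit from what the others have seen, but their records may be private and their network connections slow.

Jin et al. (2022) modelled this situation as federated reinforcement learning (FedRL) with environment heterogeneity. In their algorithm `QAvg`, each agent makes $E$ local Bellman updates and a server averages the resulting tables. Their Theorem 2 states that after $t$ local updates
$$\|\bar Q_t-Q^*\|_\infty\le\frac{16\gamma E}{(1-\gamma)^3(t+E)},$$
where $Q^*$ is optimal for the environment with averaged transitions. Their Lemma 2 compares that environment with the federated objective, with an error linear in the heterogeneity.

Two questions remain. First, how many rounds are needed to find $Q^*$? Similar agents should need little communication, yet the best federated guarantees we know do not improve on the $\tilde O(H)$ rounds of value iteration with averaging after every step. Second, how good is the resulting policy, and can an efficient algorithm find a much better one?

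For the first question, we correct each local update by a control variate and confine it to a small box around the last common table. For the second, we use the fact that the first-order effects of heterogeneity cancel across agents. Our contributions are the following.

- We propose `QClip` and prove linear convergence at every level of heterogeneity (Theorem 1).
- We prove a lower bound that matches the rate within a factor of six (Theorem 2). For the related problem of planning with an approximate model, we determine the minimax error exactly (Theorem 3).
- We extend the method to sampled transitions, keeping the order of the number of rounds and obtaining the optimal leading term in the sample complexity (Theorem 4).
- We show that the loss in the federated objective is quadratic in $\kappa$ (Theorem 5), and that this order is optimal for polynomial-time algorithms unless P = NP (Theorem 6).

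| Method | Environments | Rounds | Samples per agent and pair $(s,a)$ |
|---|---|---|---|
| `QAvg` (Jin et al., 2022) | heterogeneous | $H^3/\varepsilon$ | exact kernels |
| Sampled `QAvg` (Wang et al., 2025) | heterogeneous | at least $\kappa H^3/\varepsilon$ | $H^5/(n\varepsilon^2)$ |
| Value iteration | heterogeneous | $H$ | exact kernels |
| Fed-DVR-Q (Salgia and Chi, 2024) | identical | $H$ | $H^3/(n\varepsilon^2)$ |
| This paper | heterogeneous | $1+\kappa H$ | $H^3/(n\varepsilon^2)$ |

*Table 1: Resources required by each guarantee to estimate $Q^*$ within $\varepsilon$, omitting logarithms and burn-in terms.*

## 2 Related Work

**Federated Q-learning.** Woo et al. (2023) proved a linear speedup in identical environments. Wang et al. (2025) treated heterogeneous environments and showed that, for a range of step sizes, the error of `QAvg` with $E>1$ decays no faster than the inverse number of rounds. Salgia and Chi (2024) attained optimal sample complexity in $\tilde O(H)$ rounds, and the robust method of Maity and Mitra (2026) uses the same order of rounds. Salgia and Chi also proved an $\tilde\Omega(H)$ lower bound for algorithms that alternate plain Q-learning steps with averaging. Our method lies outside that class, and Theorem 4 shows that their bound does not extend to it.

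**Control variates and truncation.** Our drift correction is that of DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Mangold et al. (2024) applied such corrections to federated policy evaluation. Entrywise truncation of value iteration, and Lemma 2 below, are due to Y. Jin et al. (2024), who used them to reduce sampling variance for a single agent. We use truncation to control model mismatch over many local steps. The epochs of our sampled algorithm follow Sidford et al. (2018) and Wainwright (2019).

**Planning with an approximate model.** Operator splitting value iteration (Rakhsha et al., 2022) corresponds to our local problem, solved exactly and without clipping. Its contraction factor $\gamma\kappa H$ is useful only when it is below one. The recent implicit-Euler value iteration (IEVI, 2026) nests such corrections inside an implicit time step and also treats large model error. We therefore claim no priority for accelerating planning with an inaccurate model. Our contribution to that setting is the exact minimax error, attained with one query per iteration.

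**Lower bounds.** We use the intermittent communication model of Woodworth et al. (2018). Our proof combines the resisting oracle of Nemirovski and Yudin (1983) with the alternating chain of Arjevani and Shamir (2015). Goyal and Grand-Clément (2023) proved the single-agent barrier $\gamma^t$ for first-order methods.

**One policy for several environments.** Exact optimization is NP-hard (Steimle et al., 2021), as is approximation when the environments are unrestricted (Brown, 2022). Labbi et al. (2026) proved convergence of federated policy gradient up to a heterogeneity floor. The cancellation behind our Lemma 1 also underlies the bias expansions of Mannor et al. (2007). Encoding Max-Cut in a bilinear form, as we do for Theorem 6, is in the spirit of Alon and Naor (2006).

## 3 Federated Reinforcement Learning

Agent $k\in\{1,\dots,n\}$ faces the Markov decision process $\mathcal M_k=\langle\mathcal S,\mathcal A,R,P_k,\gamma\rangle$. The sets $\mathcal S$ and $\mathcal A$ are finite, rewards lie in $[0,1]$, and $0<\gamma<1$. Policies are stationary and may be randomized.

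Let $V_k^\pi(s)$ be the expectation of $\sum_{t\ge0}\gamma^tR(s_t,a_t)$ in $\mathcal M_k$, under policy $\pi$ and from $s_0=s$. For an initial distribution $d_0$, the federated objective is
$$g_{d_0}(\pi)=\sum_s d_0(s)\bar V^\pi(s),\qquad \bar V^\pi=\frac1n\sum_{k=1}^nV_k^\pi .$$
In one *communication round*, every agent sends a message to the server and receives a reply.

A *table* is a real function on $\mathcal S\times\mathcal A$. We write $v(Q)(s)=\max_aQ(s,a)$ and $(P_kf)(s,a)=\sum_{s'}P_k(s'|s,a)f(s')$. The local Bellman operators are
$$\mathcal T_kQ=R+\gamma P_kv(Q).$$

## 4 Algorithms: `QClip` and `VR-QClip`

For a table $Q$ and a radius $\theta\ge0$, define entrywise
$$\operatorname{clip}_{Q,\theta}(X)=\min\{Q+\theta,\ \max\{Q-\theta,\ X\}\}.$$

`QClip` starts from $Q_0\equiv H/2$ and uses radii $\theta_t$. Iteration $t$ begins with an aggregation,
$$G_t=\frac1n\sum_{k=1}^n\mathcal T_kQ_t .$$
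Agent $k$ then sets $X_0^k=Q_t$ and makes $E$ local updates,
$$X_{j+1}^k=\operatorname{clip}_{Q_t,\theta_t}\big(\mathcal T_kX_j^k-\mathcal T_kQ_t+G_t\big),\qquad j=0,\dots,E-1.$$
A second aggregation gives
$$Q_{t+1}=\frac1n\sum_{k=1}^nX_E^k .$$
An iteration costs two rounds and $E$ applications of each $P_k$. Every message is a single table.

`VR-QClip` needs only samples. A *batch of size $N$* consists of $N$ fresh independent draws from $P_k(\cdot|s,a)$ for every pair $(s,a)$, and it defines an empirical kernel. The algorithm runs in epochs. The first starts from the constant table $H/2$, and each later epoch starts from the output of the previous one.

Suppose epoch $\ell$ starts from $Q_0$, and put $U=v(Q_0)$. Agent $k$ draws a batch of size $N_\ell$ with empirical kernel $\hat P_k$. The agents then run `QClip` from $Q_0$, replacing $\mathcal T_k$ in iteration $t$ by
$$\hat{\mathcal T}_{k,t}X=R+\gamma\hat P_kU+\gamma\hat P_{k,t}\big(v(X)-U\big).$$
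Here $\hat P_{k,t}$ comes from a new batch of size $M$, which is reused throughout iteration $t$. No samples are transmitted. Theorem 4 specifies the parameters.

## 5 Theoretical Analyses

This section states the results. Their proofs are in the supplementary materials.

### 5.1 Notation

**Imaginary environment.** Following Jin et al. (2022), let $\mathcal M_I$ be the environment with kernel $\bar P=\frac1n\sum_kP_k$. Its Bellman operator is $\mathcal T=\frac1n\sum_k\mathcal T_k$, and its value functions are $V_I^\pi$. Let $Q^*$ be the fixed point of $\mathcal T$, and let $V^*=v(Q^*)$. Unmarked norms are supremum norms.

**Environment heterogeneity.** We assume that $\kappa\in[0,2]$ satisfies
$$\|P_k(\cdot|s,a)-\bar P(\cdot|s,a)\|_1\le\kappa\qquad\text{for all }k,s,a. \tag{1}$$
The parameter $\kappa_1$ of Jin et al. (2022) sums these distances over the agents. Since the deviations add up to zero, the smallest valid $\kappa$ is at most $\kappa_1/2$.

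Our rates are governed by
$$K_E=\frac1{1-\gamma^E}+\gamma\kappa H\ \le\ 1+\frac{H}{E}+\kappa H. \tag{2}$$
The inequality follows from $\gamma^{-E}\ge1+E(1-\gamma)$.

### 5.2 Theoretical Analysis of `QClip`

**Theorem 1 (Convergence of `QClip`).** *Let $K\ge K_E$ and $\theta_t=\frac{H}{2K}(1-\frac1K)^t$. Then for all $t\ge0$,*
$$\|Q_t-Q^*\|\le\frac H2\Big(1-\frac1K\Big)^t .$$

Inside a box of radius $\theta$, a corrected local update differs from an update in $\mathcal M_I$ by at most $\gamma\kappa\theta$. These discrepancies accumulate to at most $\gamma\kappa H\theta$, while the box allows progress $\theta$. The radius in Theorem 1 balances the two effects.

**Remark 1.** With $E=\lfloor\min\{H,2/\kappa\}\rfloor$ and $K=K_E$, accuracy $\varepsilon<H/2$ takes $O((1+\kappa H)\log(H/\varepsilon))$ rounds. Each agent makes $O(H\log(H/\varepsilon))$ Bellman updates in total, the same order as centralized value iteration.

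**Remark 2.** Knowledge of $\kappa$ is not essential. Try $K=2,4,8,\dots$, restarting each time and running $\lceil K\log(H^2/\varepsilon)\rceil$ iterations. Stop when the output satisfies $\|\mathcal TQ-Q\|\le\varepsilon/H$, which implies $\|Q-Q^*\|\le\varepsilon$. By Theorem 1 this test succeeds once $K\ge K_E$, so $O(K_E\log(H^2/\varepsilon))$ rounds suffice.

For the lower bound, an *$(r,E)$-protocol* is any deterministic procedure of the following kind. The agents know $\mathcal S,\mathcal A,R,\gamma,\kappa$, and agent $k$ accesses its kernel through queries $f\mapsto P_kf$. In each of $r$ rounds, every agent makes at most $E$ adaptive queries, and the agents then exchange messages of unrestricted size. A table is output after the last round. Both `QAvg` and `QClip` are protocols of this kind.

**Theorem 2 (Round complexity).** *Let $n$ be even and $\kappa\le1$. For every $(r,E)$-protocol, the supremum of its error over finite tasks satisfying (1) is at least*
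$$\frac H2\max\Big\{\gamma^E,\ \frac{\gamma\kappa}{2(1-\gamma)+\gamma\kappa}\Big\}^{r+1}.$$
*Consequently, the least number $r^*$ of rounds that guarantees error $\varepsilon\in(0,H/2)$ satisfies*
$$\frac{t_\varepsilon}3-1\le r^*\le2\lceil t_\varepsilon\rceil,\qquad t_\varepsilon=\frac{\log(H/(2\varepsilon))}{-\log(1-1/K_E)}.$$

The constant gap disappears when a single planner holds an approximate model and pays only for queries to the true kernel.

**Theorem 3 (Exact minimax error with an approximate model).** *Let $0<\kappa\le1$. A deterministic planner knows $R,\gamma,\kappa$ and a kernel whose rows are within $\ell_1$ distance $\kappa$ of those of an unknown kernel $\bar P$. It may make $r$ adaptive queries $f\mapsto\bar Pf$. Its smallest possible worst-case error in estimating $Q^*$, over all finite MDPs, is exactly*
$$\frac H2\Big(\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}\Big)^{r+1}.$$
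*The `QClip` update with $E=\infty$ attains this value.*

### 5.3 Theoretical Analysis of `VR-QClip`

**Theorem 4 (Sample and round complexity).** *Let $0<\varepsilon<H/2$ and $0<\delta<1$, and let the integer $E$ satisfy $1\le E\le H$ and $\kappa E\le2$. Set*
$$K=\Big\lceil\frac{4H}E\Big\rceil,\qquad L=\Big\lceil\log_2\frac H{2\varepsilon}\Big\rceil,\qquad \iota=\log\frac{164\,nHL|\mathcal S||\mathcal A|}{\delta},\qquad\Delta_\ell=\frac H{2^{\ell+1}}.$$
*In epoch $\ell=0,\dots,L-1$, run $8K$ iterations with constant radius $\Delta_\ell/(4K)$ and batch sizes*
$$N_\ell=\Big\lceil\frac{128\iota}n\Big(\frac{H^3}{\Delta_\ell^2}+4H^2\Big)\Big\rceil,\qquad M=\Big\lceil32\iota E^2\Big(1+\frac{64K^2}n\Big)\Big\rceil .$$
*With probability at least $1-\delta$, the output is within $\varepsilon$ of $Q^*$. The algorithm uses at most $80LH/E$ rounds, and the number of samples per agent and pair $(s,a)$ is*
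$$O\Big(\frac{\iota H^3}{n\varepsilon^2}+\iota L\Big(\frac{H^3}{nE}+HE\Big)\Big).$$

**Remark 3.** The largest admissible $E$ gives $O((1+\kappa H)\log(H/\varepsilon))$ rounds. If $\varepsilon\le1$ and $n\le H^2/(E\varepsilon^2)$, the sample bound is $\tilde O(H^3/(n\varepsilon^2))$. This is optimal for estimating $Q^*$ up to logarithms, even when identical agents pool their data (Azar et al., 2013). In particular, if $\kappa\le1-\gamma$, $\varepsilon\le1$ and $n\le H/\varepsilon^2$, then $O(\log(H/\varepsilon))$ rounds suffice for optimal sample complexity. For larger $n$, a smaller $E$ reduces the burn-in term $HE$.

### 5.4 Performance of the Learned Policy

Lemma 2 of Jin et al. (2022) bounds $\|\bar V^\pi-V_I^\pi\|$ by $\gamma\kappa_1H^2$. The difference is in fact of second order.

**Lemma 1.** *For every policy $\pi$, $\ \|\bar V^\pi-V_I^\pi\|\le\frac12\gamma^2\kappa^2H^3$.*

With $\kappa\le\kappa_1/2$, this is at most $\gamma\kappa_1H/8$ times the earlier bound. That bound is informative only when $\gamma\kappa_1H<1$.

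**Theorem 5 (Quadratic suboptimality).** *If $\hat\pi$ is greedy for a table $Q$, then for every $d_0$,*
$$g_{d_0}(\hat\pi)\ \ge\ \max_\pi g_{d_0}(\pi)-\gamma^2\kappa^2H^3-2H\|Q-Q^*\|.$$
*For the iterate $Q_t$ of Theorem 1, the last term is at most $H^2(1-1/K)^t$ in magnitude.*

**Theorem 6 (Optimality of the quadratic term).** *Fix rational numbers $\gamma\in(0,1)$ and $0<\kappa\le1-\gamma$. Consider tasks satisfying (1) with two agents and two actions.*

1. *There are two tasks with the same $\mathcal M_I$ and $d_0$ such that every policy is at least $\gamma^2\kappa^2H^3/8$ suboptimal in one of them.*
2. *Even when both kernels are given, it is NP-hard to find a policy within $\gamma^2\kappa^2H^3/320$ of $\max_\pi g_{d_0}(\pi)$.*

For $\kappa>1-\gamma$, the tasks built for heterogeneity $1-\gamma$ still satisfy (1). Hence, for $\gamma\ge1/2$ and unless P = NP, the best worst-case loss achievable in polynomial time is $\Theta(\min\{\kappa^2H^3,H\})$.

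**Remark 4.** Lemma 1 of Jin et al. (2022) asserts that $\bar V^\pi\ge V_I^\pi$ always holds. Section E gives a counterexample. Their convergence theorem for `QAvg` does not depend on that lemma, and we do not use it.

## 6 Conclusion

The product $\kappa H$ governs both costs of heterogeneity. With enough local updates, the number of rounds scales as $1+\kappa H$ up to logarithms, and the loss relative to the horizon scales as $\min\{(\kappa H)^2,1\}$.

Our round lower bound concerns deterministic protocols with exact queries, on state spaces that are large relative to the number of queries. We have not proved a round lower bound for the sampled setting, and we do not know whether the burn-in term $HE$ in Theorem 4 is necessary.

# Supplementary Materials

We use three elementary facts throughout. The maps $v$ and $\operatorname{clip}_{Q,\theta}$ are nonexpansive. Bellman operators are monotone $\gamma$-contractions. By (1), $\|(P_k-\bar P)f\|\le\kappa\|f\|$ for every $f$.

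## A Proof of Theorem 1

**Lemma 2 (Clipping; Y. Jin et al., 2024).** *For all tables $Q,X,Z$,*
$$\|\operatorname{clip}_{Q,\theta}(X)-Z\|\le\max\{\|Q-Z\|-\theta,\ \|X-Z\|\}.$$

*Proof.* Subtract $Z$ from the entrywise inequalities
$$\min\{X,Q+\theta\}\le\operatorname{clip}_{Q,\theta}(X)\le\max\{X,Q-\theta\}.\qquad\square$$

The next lemma allows a reward perturbation $\zeta$, which is needed in Section C.

**Lemma 3 (Progress in one iteration).** *Let $\zeta$ be a table and let $Q^\circ=\mathcal TQ^\circ+\zeta$. Suppose that $\|Q-Q^\circ\|\le e$ and $0\le\theta\le e/K_E$. Define $Y_0=Q$ and*
$$Y_{j+1}=\operatorname{clip}_{Q,\theta}\big(\mathcal T_kY_j-\mathcal T_kQ+\mathcal TQ+\zeta\big).$$
*Then $\|Y_E-Q^\circ\|\le e-\theta$. This also holds for $E=\infty$, with $\gamma^\infty=0$ and $Y_\infty=\lim_jY_j$.*

*Proof.* The argument of the clipping map, minus $Q^\circ$, equals
$$(\mathcal TY_j-\mathcal TQ^\circ)+\gamma(P_k-\bar P)\big(v(Y_j)-v(Q)\big).$$
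Since $\|Y_j-Q\|\le\theta$, the second term has norm at most $\gamma\kappa\theta$. Put $y_j=\|Y_j-Q^\circ\|$ and $\psi(y)=\gamma y+\gamma\kappa\theta$. Lemma 2 gives
$$y_{j+1}\le\max\{e-\theta,\ \psi(y_j)\}.$$

Because $K_E\ge1+\gamma\kappa H$, we have $e-\theta\ge\gamma\kappa H\theta$. This is equivalent to $\psi(e-\theta)\le e-\theta$. As $\psi$ is increasing, induction yields $y_j\le\max\{e-\theta,\psi^j(e)\}$, where $\psi^j$ is the $j$-fold iterate. Finally,
$$\psi^E(e)=e-(1-\gamma^E)(e-\gamma\kappa H\theta)\le e-(1-\gamma^E)(K_E-\gamma\kappa H)\theta=e-\theta .$$
For $E=\infty$, the map $Y_j\mapsto Y_{j+1}$ is a $\gamma$-contraction. The limit therefore exists, and the same computation applies to it. $\square$

*Proof of Theorem 1.* Let $e_t=\frac H2(1-1/K)^t$, so that $\theta_t=e_t/K\le e_t/K_E$. Since $0\le Q^*\le H$, we have $\|Q_0-Q^*\|\le e_0$.

If $\|Q_t-Q^*\|\le e_t$, Lemma 3 with $\zeta=0$ gives $\|X_E^k-Q^*\|\le e_t-\theta_t=e_{t+1}$ for every $k$. Averaging over $k$ preserves this bound. $\square$

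## B Proofs of Theorems 2 and 3

**A family of tasks.** There is one action. The states are pairs $(i,x)$ with $0\le i\le D$ and $1\le x\le m$, where $m$ is even. Write $f_i\in\mathbb R^m$ for the restriction of a function $f$ to layer $i$, and use the normalized inner product $\langle a,b\rangle=\frac1m\sum_xa(x)b(x)$.

A task is specified by probabilities $p_{k,i}$ and by vectors $z_0,\dots,z_D\in[-1,1]^m$ orthogonal to $\mathbf 1$. The vector $z_0$ is fixed and has entries $\pm1$. State $(0,x)$ is absorbing with reward $(1+z_0(x))/2$, and all other rewards are zero.

From $(i,x)$ with $i\ge1$, agent $k$ stays in place with probability $1-p_{k,i}$. It moves to $(i-1,y)$ with probability $p_{k,i}(1+z_i(x)z_{i-1}(y))/m$. Thus
$$(P_kf)_i=(1-p_{k,i})f_i+p_{k,i}\langle\mathbf 1,f_{i-1}\rangle\mathbf 1+p_{k,i}\langle z_{i-1},f_{i-1}\rangle z_i. \tag{3}$$

In all our examples, $\frac1n\sum_kp_{k,i}=p$ does not depend on $i$. Put $\rho_p=\gamma p/(1-\gamma+\gamma p)$. The Bellman equation of $\mathcal M_I$ reads
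$$Q_i^*=\rho_p\big(\langle\mathbf 1,Q^*_{i-1}\rangle\mathbf 1+\langle z_{i-1},Q^*_{i-1}\rangle z_i\big),\qquad Q_0^*=\frac H2(\mathbf 1+z_0).$$
By induction,
$$Q_i^*=\frac H2\rho_p^{\,i}\Big(\mathbf 1+z_i\prod_{j<i}\langle z_j,z_j\rangle\Big). \tag{4}$$

**The adversary.** Suppose a deterministic algorithm makes at most $q$ queries in total. While it runs, an adversary *commits* $z_1,\dots,z_{D-1}$ in this order. To commit $z_i$, it chooses a vertex of the polytope
$$\{z\in[-1,1]^m:\ z\perp\mathbf 1,\ \ z\perp f_i\text{ for every query }f\text{ posed so far}\}.$$
This polytope contains $0$ and involves at most $q+1$ equations. A vertex therefore has at least $m-q-1$ coordinates equal to $\pm1$, which gives $\langle z_i,z_i\rangle\ge1-(q+1)/m$.

The adversary answers queries by (3), omitting the last term in every layer $i$ whose vector $z_i$ is uncommitted. Call its schedule *valid* if the following holds: whenever the answer to a query $f$ of agent $k$ omits this term in a layer $i$ with $p_{k,i}>0$, the vector $z_{i-1}$ is committed after $f$ was posed.

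**Lemma 4 (Indistinguishable tasks).** *If the schedule is valid and $m>q+1$, the algorithm has error at least $\frac H2\rho_p^D(1-\frac{q+1}m)^D$ on some task in the family.*

*Proof.* By validity, every omitted term has $p_{k,i}=0$ or $\langle z_{i-1},f_{i-1}\rangle=0$. All answers are therefore correct for both completions $z_D=z_0$ and $z_D=-z_0$. The algorithm returns the same table on these two tasks. By (4), their optimal values on layer $D$ differ in magnitude by $H\rho_p^D\prod_{j<D}\langle z_j,z_j\rangle$. One of the two errors is at least half of this. $\square$

In each application, $q$ and $D$ do not depend on $m$. Letting $m\to\infty$ shows that the worst-case error is at least $\frac H2\rho_p^D$.

*Proof of Theorem 2.* We take $q=nrE$ and use two schedules.

*Lockstep schedule.* Let all $p_{k,i}=1$ and $D=rE+1$. The environments are identical, and $\rho_p=\gamma$. Run the agents in lockstep for $rE$ steps, each agent posing at most one query per step. At step $j$, collect the queries, commit $z_j$, and then answer.

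Terms are omitted only in layers $i\ge j+1$. For these, $z_{i-1}$ is committed after the queries were posed, so the schedule is valid. The worst-case error is at least $\frac H2\gamma^{rE+1}\ge\frac H2(\gamma^E)^{r+1}$.

*Alternating schedule.* Let $D=r+1$. Put $p_{k,i}=\kappa$ if $k\equiv i\pmod2$, and $p_{k,i}=0$ otherwise. Then $p=\kappa/2$, and (1) holds because $2|p_{k,i}-p|=\kappa$.

In round $j$, first answer all queries of the agents with $k\not\equiv j$. Then commit $z_j$ and answer the queries of the remaining agents. This order is permissible because agents do not communicate within a round.

- For the first group, an omitted term with $p_{k,i}>0$ has $i\ge j$ and $i\not\equiv j$. Hence $i-1\ge j$, and $z_{i-1}$ is still uncommitted.
- For the second group, such a term has $i\ge j+1$ and $i\equiv j$. Hence $i-1\ge j+1$, and again $z_{i-1}$ is uncommitted.

The schedule is valid, so the worst-case error is at least $\frac H2\rho_{\kappa/2}^{\,r+1}$. This proves the first claim.

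For the second claim, Theorem 1 gives $r^*\le2\lceil t_\varepsilon\rceil$. Put $u_1=\gamma^E/(1-\gamma^E)$, $u_2=\gamma\kappa H$ and $u=u_1+u_2=K_E-1$. The maximum in the theorem equals $w/(1+w)$, where $w=\max\{u_1,u_2/2\}\ge u/3$. Therefore
$$\log\frac H{2\varepsilon}\le(r^*+1)\log\Big(1+\frac3u\Big)\le3(r^*+1)\log\Big(1+\frac1u\Big).$$
Since $\log(1+1/u)=-\log(1-1/K_E)$, we obtain $r^*\ge t_\varepsilon/3-1$. $\square$

*Proof of Theorem 3.* The proof of Lemma 3 uses only that the one kernel $P_k$ is within $\kappa$ of $\bar P$. The planner can therefore use its known kernel for the local updates, obtain $G_t=\mathcal TQ_t$ by a query, and set $Q_{t+1}=X_\infty$.

With $K=K_\infty=1+\gamma\kappa H$, the induction of Theorem 1 gives $\|Q_t-Q^*\|\le\frac H2\rho_\kappa^{\,t}$. The first iteration needs no query, since $\mathcal TQ_0=R+\gamma H/2$. Thus $r$ queries produce $Q_{r+1}$.

For the lower bound, let $\bar P$ be the kernel (3) with all moving probabilities equal to $\kappa$ and with $D=r+1$. Give the planner the kernel obtained by deleting the last term of (3). This kernel does not depend on the hidden vectors, and its row at $(i,x)$ differs from that of $\bar P$ in $\ell_1$ norm by
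$$\frac\kappa m\sum_y|z_i(x)z_{i-1}(y)|\le\kappa .$$
The lockstep schedule with $r$ steps is valid, so Lemma 4 gives worst-case error at least $\frac H2\rho_\kappa^{\,r+1}$. $\square$

## C Proof of Theorem 4

Let $\mu=\bar PV^*$ and $\sigma^2=\bar P(V^*)^2-\mu^2$, with squares taken entrywise. The following lemma is a form of the total variance argument of Azar et al. (2013).

**Lemma 5 (Reward perturbation).** *Let $0<\lambda\le1/(2H)$ and $b\ge0$. If $|\zeta|\le\gamma\lambda\sigma^2+b$ entrywise and $Q^\circ=\mathcal TQ^\circ+\zeta$, then $\|Q^\circ-Q^*\|\le\lambda H^2+bH$.*

*Proof.* Put $c=\lambda H^2+bH$ and $Q^\pm=Q^*\mp\lambda(Q^*)^2\pm c$. Both maps $x\mapsto x\mp\lambda x^2$ are nondecreasing on $[0,H]$, so $v(Q^\pm)=V^*\mp\lambda(V^*)^2\pm c$. It follows that
$$\pm(Q^\pm-\mathcal TQ^\pm)=\gamma\lambda\sigma^2+(1-\gamma)c-\lambda\big((Q^*)^2-\gamma\mu^2\big).$$
Since $Q^*=(1-\gamma)HR+\gamma\mu$, convexity gives $(Q^*)^2\le H+\gamma\mu^2$. The right-hand side is thus at least $\gamma\lambda\sigma^2+b\ge|\zeta|$.

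Hence $\mathcal TQ^++\zeta\le Q^+$ and $\mathcal TQ^-+\zeta\ge Q^-$. Iterating the monotone contraction $Q\mapsto\mathcal TQ+\zeta$ yields
$$Q^*-c\le Q^-\le Q^\circ\le Q^+\le Q^*+c.\qquad\square$$

We use two standard bounds on the deviation of an average of $\nu$ independent variables from its expectation. Each fails with probability at most $2e^{-\iota}$.

- **Hoeffding.** If the variables lie in $[-c,c]$, the deviation is at most $c\sqrt{2\iota/\nu}$.
- **Bernstein.** If they lie in $[0,H]$ and their average variance is at most $s^2$, the deviation is at most $\sqrt{2s^2\iota/\nu}+H\iota/\nu$.

*Proof of Theorem 4.* The assumptions on $E$ and (2) give $K_E\le4H/E\le K$ and $KE\le5H$.

Fix an epoch, and write $\Delta=\Delta_\ell$ and $\theta=\Delta/(4K)$. Condition on the earlier epochs, and suppose that the input satisfies $\|Q_0-Q^*\|\le\Delta$. This holds for $\ell=0$. We show that the output is within $\Delta/2$ of $Q^*$ unless one of the concentration bounds below fails.

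*Step 1: the large batch.* Let $\hat P=\frac1n\sum_k\hat P_k$ and $\nu=nN_\ell$. Put $\zeta=\gamma(\hat P-\bar P)U$, and let $Q^\circ=\mathcal TQ^\circ+\zeta$.

At each pair $(s,a)$, the law of total variance gives $\frac1n\sum_k\operatorname{Var}_{P_k}(V^*)\le\sigma^2$. Apply Bernstein's bound to $V^*$ and Hoeffding's bound to $U-V^*$, whose norm is at most $\Delta$. For any $\lambda>0$,
$$|\zeta|\le\gamma\Big(\sqrt{\frac{2\sigma^2\iota}\nu}+\frac{H\iota}\nu+\Delta\sqrt{\frac{2\iota}\nu}\Big)\le\gamma\lambda\sigma^2+b,\qquad b=\frac\iota{2\lambda\nu}+\frac{H\iota}\nu+\Delta\sqrt{\frac{2\iota}\nu}.$$
Choose $\lambda=\Delta/(16H^2)$. Since $\nu\ge128\iota H^3/\Delta^2$ and $\nu\ge512\iota H^2$, each of the three terms of $bH$ is at most $\Delta/16$. Lemma 5 gives
$$\|Q^\circ-Q^*\|\le\frac\Delta4,\qquad\text{and so}\qquad\|Q_0-Q^\circ\|\le\frac{5\Delta}4. \tag{5}$$

*Step 2: one iteration.* Fix $t<8K$ and condition on all samples drawn before iteration $t$. The first aggregation returns
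$$G_t=\mathcal TQ_t+\zeta+\xi_t,\qquad \xi_t=\frac\gamma n\sum_k(\hat P_{k,t}-P_k)\big(v(Q_t)-U\big).$$
Clipping ensures $\|v(Q_t)-U\|\le8K\theta$. By Hoeffding's bound and the choice of $M$,
$$\|\xi_t\|\le8K\theta\sqrt{\frac{2\iota}{nM}}\le\frac\theta{4E}.$$

Let $Y_j^k$ be the sequence of Lemma 3 for agent $k$, started from $Q_t$ with the present $\zeta$ and $\theta$. It uses the true kernels, so it does not depend on the batches of iteration $t$. Define
$$\eta_j^k=\gamma(\hat P_{k,t}-P_k)\big(v(Y_j^k)-v(Q_t)\big).$$
Hoeffding's bound gives $\|\eta_j^k\|\le\theta\sqrt{2\iota/M}\le\theta/(4E)$ for all $k$ and all $j<E$.

The arguments of the clipping maps that define $X_{j+1}^k$ and $Y_{j+1}^k$ differ by
$$\gamma\hat P_{k,t}\big(v(X_j^k)-v(Y_j^k)\big)+\eta_j^k+\xi_t .$$
Therefore $\|X_{j+1}^k-Y_{j+1}^k\|\le\|X_j^k-Y_j^k\|+\theta/(2E)$, which gives
$$\|X_E^k-Y_E^k\|\le\theta/2. \tag{6}$$

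*Step 3: one epoch.* Put $e_t=5\Delta/4-t\theta/2$. For $t\le8K$ we have $e_t\ge\Delta/4=K\theta\ge K_E\theta$.

If $\|Q_t-Q^\circ\|\le e_t$, then Lemma 3, (6) and averaging give $\|Q_{t+1}-Q^\circ\|\le e_t-\theta+\theta/2=e_{t+1}$. Starting from (5), we obtain $\|Q_{8K}-Q^\circ\|\le\Delta/4$. Hence $\|Q_{8K}-Q^*\|\le\Delta/2$.

*Step 4: probability and cost.* For each pair $(s,a)$, an epoch uses at most $2+8K(1+nE)\le82nH$ concentration bounds. The total failure probability is at most $164\,nHL|\mathcal S||\mathcal A|e^{-\iota}=\delta$. If no bound fails, the final error is at most $\Delta_L\le\varepsilon$.

There are $16KL\le80LH/E$ rounds. Since $\Delta_{L-1}>\varepsilon$, we have $\sum_{\ell<L}\Delta_\ell^{-2}\le\frac43\varepsilon^{-2}$. Using $K\le5H/E$ and $E\le H$, the number of samples per agent and pair is
$$\sum_{\ell<L}N_\ell+8KLM=O\Big(\frac{\iota H^3}{n\varepsilon^2}+\iota L\Big(\frac{H^3}{nE}+HE\Big)\Big).\qquad\square$$

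## D Proofs of Lemma 1 and Theorem 5

*Proof of Lemma 1.* Let $P_k^\pi$ and $\bar P^\pi$ be the state-to-state kernels under $\pi$. Put $\Gamma_k=P_k^\pi-\bar P^\pi$ and $W=(I-\gamma\bar P^\pi)^{-1}$. In the operator norm, $\|\Gamma_k\|\le\kappa$ and $\|W\|\le H$. Subtracting the two Bellman equations gives
$$V_k^\pi-V_I^\pi=\gamma W\Gamma_kV_k^\pi. \tag{7}$$
Since $\Gamma_k\mathbf 1=0$ and $\|V_k^\pi-\frac H2\mathbf 1\|\le H/2$, it follows that $\|V_k^\pi-V_I^\pi\|\le\gamma\kappa H^2/2$.

Now average (7) over $k$. Because $\sum_k\Gamma_kV_I^\pi=0$,
$$\bar V^\pi-V_I^\pi=\frac\gamma nW\sum_k\Gamma_k\big(V_k^\pi-V_I^\pi\big).$$
The right-hand side has norm at most $\gamma H\kappa\cdot\gamma\kappa H^2/2$. $\square$

*Proof of Theorem 5.* Let $h(s)=V^*(s)-\sum_a\hat\pi(a|s)Q^*(s,a)$. Since $\hat\pi$ is greedy for $Q$, we have $0\le h\le2\|Q-Q^*\|$. Moreover, $V^*-V_I^{\hat\pi}=(I-\gamma\bar P^{\hat\pi})^{-1}h$.

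For any policy $\pi$, two applications of Lemma 1 now give
$$\bar V^\pi\le V^*+\tfrac12\gamma^2\kappa^2H^3\le\bar V^{\hat\pi}+2H\|Q-Q^*\|+\gamma^2\kappa^2H^3 .$$
Averaging over $d_0$ proves the inequality, and the final assertion follows from Theorem 1. $\square$

## E Proof of Theorem 6

**A task built from a graph.** Take a graph without isolated vertices, with positive rational edge weights that sum to one. Let $B$ be one quarter of its Laplacian. Then $B$ is positive semidefinite, its rows sum to zero, and $\sum_{i,j}|B_{ij}|=1$. For a sign vector $x$, the weight of the corresponding cut is $x^\top Bx$.

For every vertex $i$ there are two states, $i$ and $i'$. There are also absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. The initial distribution is $d_0(i)=\sum_j|B_{ij}|$, supported on the unprimed states.

The actions are $a=\pm1$, and the two environments are indexed by $\omega=\pm1$. Every nonabsorbing state stays in place with probability $\gamma$. The other transitions are
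$$P_\omega(j'|i,a)=\frac{(1-\gamma)|B_{ij}|+\kappa\omega aB_{ij}}{d_0(i)},$$
$$P_\omega(\top|j',a)=\frac{1-\gamma+\kappa\omega a}2,\qquad P_\omega(\bot|j',a)=\frac{1-\gamma-\kappa\omega a}2 .$$
These are valid probabilities because $\kappa\le1-\gamma$ and the rows of $B$ sum to zero. Averaging over $\omega$ removes the terms containing $\kappa$, so (1) holds.

For a policy $\pi$, let $x_i$ and $y_j$ be its mean actions at $i$ and $j'$. These range freely over $[-1,1]$. With $\alpha=\gamma/(1+\gamma)$ and $\beta=\kappa H$, the Bellman equations give
$$V_\omega^\pi(j')=\frac{\alpha H}2(1+\beta\omega y_j),\qquad d_0(i)V_\omega^\pi(i)=\alpha\sum_j\big(|B_{ij}|+\beta\omega x_iB_{ij}\big)V_\omega^\pi(j').$$
Summing over $i$ and averaging over $\omega$ cancels the terms linear in $\omega$. Hence
$$g_{d_0}(\pi)=\frac{\alpha^2H}2+C\,x^\top By,\qquad C=\frac{\alpha^2\beta^2H}2\ge\frac{\gamma^2\kappa^2H^3}8. \tag{8}$$

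*Proof of part 1.* Take a single edge. Then $x^\top By=(x_1-x_2)(y_1-y_2)/4$ ranges over $[-1,1]$.

Form a second task by replacing $\omega$ with $-\omega$ in the transitions out of the primed states. This leaves $\mathcal M_I$ and $d_0$ unchanged and reverses the sign of the bilinear term in (8). The losses of a policy in the two tasks are $C(1-x^\top By)$ and $C(1+x^\top By)$. One of them is at least $C$. $\square$

In $\mathcal M_I$, every policy has expected value $\alpha^2H/2$ under $d_0$. By (8), a policy with $x^\top By=-1$ has a strictly smaller federated value in the first task. This is the counterexample announced in Remark 4.

*Proof of part 2.* Håstad (2001) proved that, for every constant $c>16/17$, it is NP-hard to find a cut whose weight is at least $c$ times the maximum cut weight $\mathrm{OPT}$. With our normalization, $\mathrm{OPT}\ge1/2$.

The task above can be built in polynomial time. Suppose we are given a policy whose loss is at most $\gamma^2\kappa^2H^3/320\le C/40$. Compare it with the policy that plays a maximum cut on both copies of the vertices. By (8),
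$$x^\top By\ge\mathrm{OPT}-\frac1{40}\ge\frac{19}{20}\mathrm{OPT}.$$

Since $B$ is positive semidefinite, $x^\top Bx+y^\top By\ge2x^\top By$. So some $z\in\{x,y\}$ satisfies $z^\top Bz\ge\frac{19}{20}\mathrm{OPT}$. This quadratic form is convex, so we can move the coordinates of $z$ to $\pm1$ one at a time without decreasing it. The resulting cut has weight at least $\frac{19}{20}\mathrm{OPT}$, and $19/20>16/17$. $\square$
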